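# FIRST TOKEN ATTENTION SINKS IN CAUSAL TRANSFORMERS: ARBITRARY LEARNING RATES AND END-TO-END TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Trained language models often place much of their attention on the first token. A recent analysis derives this attention sink from gradient descent in a two-block Transformer, but it freezes the first block and uses a learning rate so large that the sink appears in two steps. We remove each restriction, keeping the same data and initialization. With the lower blocks frozen, we prove that the sink forms monotonically for every learning rate, context length and depth, and that the attention left on other tokens after $t$ steps is of exact order $1/\ln^2t$. We then train all four weight matrices of the two-block model together. For long contexts and moderate learning rates, the second block still develops the sink, while attention in the first block stays nearly uniform forever. The leftover attention now decays polynomially in $t$. Training the first block therefore strengthens the sink exponentially, although that block never contains one.

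## 1 INTRODUCTION

Many attention heads in large language models assign a large weight to the initial token, whatever that token is. Xiao et al. (2024) named this pattern the *attention sink* and showed that retaining it stabilizes streaming inference. Explaining how optimization produces it is a basic problem in the theory of Transformers.

Anonymous (2027) give such an explanation for a two-block model trained on $N$ sequences of $T$ distinct one-hot tokens in dimension $d$. Their main theorem (Theorem 4.2 there) states that, with learning rate $\eta=\Theta(NT\ln d)$, the last query gives the first token weight at least $1-1/d$ from step two onward. The proof needs one update to carry this weight above $1/2$, so it does not cover gradual training, including their own experiments at $\eta=1$. It also keeps the first block at initialization, so the features that favor the first token cannot change. This raises a question:

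*Does causal masking still create the sink when training is gradual and the features themselves are learned?*

We show that it does. Our contributions are the following.

- **Every learning rate and depth.** When the last block is trained, every query attends monotonically more to the first token under every positive learning rate schedule. For a constant rate, the leftover attention is $\Theta(1/\ln^2t)$, with constants depending only on depth (Theorem 4.2).
- **End-to-end training.** When all weights of the two-block model share one learning rate $\eta\le N/T$ and $T$ is large, a sink forms in the second block and never in the first. The leftover attention is $t^{-\Theta(1)}$ (Theorem 4.4).
- **Technique.** We construct cones of nearly decreasing vectors that are preserved by the combined value, key and query gradients, even as the first block moves.

## 2 RELATED WORK

**Attention Sink.** The closest work is Anonymous (2027). The model, data and initialization are theirs, as is the insight that prefix averaging first favors the initial token's value and then its attention score. Guo et al. (2024) analyze mutual reinforcement between attention and values in a simplified model of the Bigram-Backcopy task. Ran-Milo (2026) proves that certain tasks require sinks. Wu et al. (2025) and Herasimchyk et al. (2026) study position bias without training; the latter use the preservation of monotone vectors by causal averaging, as we do. Xu (2026) observes that the earliest layers of several language models develop no sinks, which agrees qualitatively with Theorem 4.4.

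**Training Dynamics of Transformers.** Tian et al. (2023) describe attention concentration in one layer. Varre et al. (2026) prove that gradient flow on a free value matrix and score vector drives attention to a one-hot limit, with an $O(1/\ln t)$ bound. Their winning token is selected by the initial values, and their order-preservation argument is in continuous time. Vashisht and Ramaswamy (2026) reduce a symmetric one-layer model to two scalar equations, which contain the late-time balance behind our $1/\ln^2t$ rate. In these analyses no trained attention block produces the features. Our end-to-end proof also uses the exponential growth familiar from two-layer linear networks (Saxe et al., 2014).

## 3 PROBLEM SETUP

We use the model of Anonymous (2027), extended to $L\ge2$ blocks.

**Lower Blocks.** Let $H^{(0)}=[x_1,\dots,x_T]^\top\in\mathbb R^{T\times d}$. Write $\mathcal S$ for softmax and $\mathcal S_c$ for row-wise softmax under the causal mask. For $1\le l<L$, with square weight matrices,
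$$H^{(l)}=\Big[H^{(l-1)},\ \mathcal S_c\big(H^{(l-1)}W_{QK}^{(l)}H^{(l-1)\top}\big)H^{(l-1)}W_V^{(l)}\Big].$$

**Prediction.** With $H=H^{(L-1)}$, the last block has attention matrix $\mathcal S_c(HW_{QK}^{(L)}H^\top)$. We denote its $i$-th row by $a^{(i)}$ and put $a=a^{(T)}$. The logits are $a^\top HW_V^{(L)}\in\mathbb R^d$.

**Training algorithm.** We run gradient descent with rates $\eta_t>0$ on the cross-entropy loss $\mathcal L$, averaged over sequences. *Last-block training* updates only $W_{QK}^{(L)}$ and $W_V^{(L)}$. *End-to-end training* updates every matrix.

## 4 TRAINING DYNAMICS ANALYSIS OF ATTENTION SINKS

**Dataset.** The dataset $\mathcal D_1$ has $N$ sequences, each with $T\ge2$ context tokens and one target. These $N(T+1)$ tokens are distinct standard basis vectors of $\mathbb R^d$. Any $d\ge N(T+1)$ is allowed.

**Assumption 4.1.** Initially $W_V^{(l)}=I$ for $l<L$, and all other weights are zero.

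By symmetry, all sequences have the same attention weights throughout training.

### 4.1 First Token Sink for Every Learning Rate and Depth

**Theorem 4.2 (Last-Block Training).** *Under Assumption 4.1, train the last block on $\mathcal D_1$, with any $L\ge2$ and any positive rates $\eta_t$.*

1. *For every query position $i$, the weight $a_1^{(i)}(t)$ is nondecreasing in $t$. If $\sum_t\eta_t=\infty$, then $a^{(i)}_1(t)\to1$ and $\mathcal L\to0$.*
2. *For every constant rate $\eta>0$,*
$$2^{1-L}\le\liminf_{t\to\infty}\,(1-a_1(t))\ln^2t\le\limsup_{t\to\infty}\,(1-a_1(t))\ln^2t\le2^{2L-1}.$$
3. *If $L=2$, $\eta=\frac13NT\ln d$ and $\ln d\ge72$, then $a_1(t)\ge1-1/d$ for all $t\ge2$.*

Part 3 recovers the earlier theorem, whose proof uses this rate and large $d$. All three parts rest on the next lemma. In it, $s$ is the score vector of the last query, $\xi_t>0$ is the effective step size of Lemma A.1, and $b(t)=\sum_{n<t}\xi_na(n)$ is the accumulated attention.

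**Lemma 4.3 (Dominance over the Past).** *In the setting of Theorem 4.2, for $t\ge1$ and $k\ge2$,*
$$\frac{a_k(t)}{a_1(t)}\le\frac{b_k(t)}{b_1(t)}\le1,$$
*and step $t$ increases $s_1-s_k$ by at least $\frac12\xi_ta_1(t)(1-a_1(t))b_1(t)$.*

### 4.2 First Token Sink under End-to-End Training

**Theorem 4.4 (End-to-End Training).** *There are absolute constants $T_0,C,c>0$ with the following property. Let $L=2$, $T\ge T_0$, $N\ge2$ and $0<\eta\le N/T$. Under Assumption 4.1, train all four matrices on $\mathcal D_1$ with rate $\eta$. Then $\mathcal L\to0$, and:*

1. ***No sink in the first block.*** *Its attention matrix satisfies $|jA_{jk}(t)-1|\le2T^{-1/3}$ for all $t\ge0$ and $k\le j$.*
2. ***A permanent sink in the second block.*** *We have $a_1(t)\ge1-e^{-c\ln^3T}$ for all $t\ge t_*$, where*
$$t_*\le \frac{CN\sqrt T\ln T}{\eta}\Big(1+\frac{\exp(\ln^{10}T)}{d}\Big).$$
3. ***Polynomial rate.*** *For every query position $i\ge2$ and all sufficiently large $t$,*
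$$t^{-T^{C}}\le1-a^{(i)}_1(t)\le t^{-T^{-C}}.$$

The two theorems have different rates for a simple reason. With frozen features, scores grow only through the query-key gradient, which vanishes as attention saturates. In end-to-end training, the loss keeps enlarging the first token's feature. Causal averaging copies that feature into every query and key, so the scores keep growing after the query-key matrix has essentially stopped moving.

### 4.3 Compatibility with Prediction Accuracy

In both theorems the loss tends to zero, so the sink does not obstruct fitting the data. Under last-block training, the correct target has the largest logit at every step $t\ge1$, since the margin $f$ of Lemma A.1 is positive.

## 5 PROOF SKETCH

### 5.1 Proof Sketch for Last-Block Training

The change in $s_1-s_k$ is a covariance under the attention distribution, and hence a sum over pairs of tokens. A large step may disorder the later tokens, making some pairs contribute negatively. But a token that receives attention now has received at least as much in the past, relative to token 1. Through prefix averaging, that past attention has already raised the value of token 1. The pairs containing token 1 therefore outweigh all negative pairs, whatever the step size.

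### 5.2 Proof Sketch for End-to-End Training

**Decomposition.** Training $W_V^{(1)}$ couples the sequences. Permutation symmetry reduces the coupled system to two modes that share their attention weights.

**Emergence.** We write the backpropagated signal as a sum over past steps and show that every term preserves a cone of nearly decreasing vectors. Features then grow exponentially in a direction that favors token 1. The score gap reaches order $\ln^3T$ while the first-block scores are still $o(T^{-1/3})$.

**Sink Locking.** From then on, training follows an explicit linear recursion. The score gap grows quadratically in the feature norm, which makes the deviations from this recursion summable over all time.

## 6 CONCLUSION

The first token sink needs neither a very large learning rate nor a frozen first block, and learning the features changes its convergence from logarithmic to polynomial. Our results retain the globally unique tokens of $\mathcal D_1$ and do not address sinks on frequent tokens. The end-to-end theorem covers two blocks, and its unoptimized threshold $T_0$ is very large. Short contexts and deeper end-to-end training remain open.

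## APPENDIX OVERVIEW

- **Appendix A: Basic Calculation.** Exact update rules for both training protocols.
- **Appendix B: End-to-End First Token Sink.** The cones and the four lemmas behind Theorem 4.4.
- **Appendix C: Complete Proof.** Proofs of all statements.

## A BASIC CALCULATION

Let $\bar A$ be the prefix-averaging matrix, with $\bar A_{jk}=1/j$ for $k\le j$ and $0$ otherwise. Then $(\bar A\bar A^\top)_{jk}=1/\max(j,k)$. Let $F_j(g)=\sum_{k\le j}g_k$. Absolute values and inequalities of arrays are entrywise, and $\circ$ is the entrywise product.

We use two classical facts. By *Abel summation*, if $F_j(g)\ge F_j(g')$ for all $j$, then $g\cdot x\ge g'\cdot x$ for every nonnegative nonincreasing $x$. By *Chebyshev's identity*, if $a$ is a probability vector and $u=a\circ(v-(a\cdot v)\mathbf 1)$, then
$$u\cdot x=\operatorname{Cov}_a(v,x)=\sum_{j<k}a_ja_k(v_j-v_k)(x_j-x_k).\tag{1}$$

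**Lemma A.1 (Last-Block Update Rules).** *Let $K=\sum_{l=0}^{L-1}\binom{L-1}{l}\bar A^l(\bar A^l)^\top$. For a sequence with target $e_y$, we have $HW_V^{(L)}=v(e_y-\mathbf 1/d)^\top$ for some $v\in\mathbb R^T$. Put $f=a\cdot v$ and $u=a\circ(v-f\mathbf 1)$. Then $v(0)=s(0)=0$ and*
$$v(t+1)=v(t)+\xi_tKa(t),\qquad s(t+1)=s(t)+\chi\xi_tKu(t),$$
*where*
$$\xi_t=\frac{\eta_t}{N}\frac{d}{d-1+e^{f(t)}},\qquad \chi=(1-1/d)K_{TT}\in[1,2^{L-1}].$$
*The scores of query $i$ are $(K_{iT}/K_{TT})s_j$ for $j\le i$, and $K_{iT}>0$.*

For end-to-end training we use two modes $m\in\{+,-\}$, with weights $\pi_+=1-1/N$ and $\pi_-=1/N$. We drop $m$ from statements that hold for each mode. Put $\omega=\sqrt{1-N/d}$.

**Lemma A.2 (End-to-End Update Rules).** *The two-block model is described by $S\in\mathbb R^{T\times T}$ and, for each mode, $U\in\mathbb R^{T\times T}$, $W\in\mathbb R^{2T\times2T}$ and $\alpha,\beta\in\mathbb R^T$. Initially $U=I$ and the rest are zero.*

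*The first-block attention is $A=\mathcal S_c(S)$. With $O=AU$ and $H=[I,O]$, the second-block score matrix is $\sum_m\pi_mH_mW_mH_m^\top$. Its last row is $s$, and $a=\mathcal S(s)$.*

*Put $f_m=a\cdot(\alpha_m+O_m\beta_m)$. If the correct target has probability $p$, then each other target has probability $p'=pe^{-f_+}$, and each remaining token has probability $p''=pe^{-\pi_+f_+-\pi_-f_-/\omega}$. Define*
$$r_+=Np'+(d-N)p''=1-p+p',\qquad r_-=\omega dp'',\qquad \xi=\eta r_+/N,\qquad\varrho_m=r_m/r_+,$$
$$v=\sum_m\pi_m\varrho_m(\alpha_m+O_m\beta_m),\qquad u=a\circ(v-(a\cdot v)\mathbf 1).$$
*Let $G$ consist of the last $T$ columns of $\varrho a[\alpha^\top,\beta^\top]+ue_T^\top HW+e_Tu^\top HW^\top$, and let $Z=\sum_m\pi_mG_mU_m^\top$. The increments in one step are*
$$\begin{gathered}\Delta\alpha=\xi\varrho a,\qquad\Delta\beta=\xi\varrho O^\top a,\qquad\Delta W=\xi H^\top e_Tu^\top H,\\ \Delta U=\xi A^\top G,\qquad\Delta S_{jk}=\xi A_{jk}\Big(Z_{jk}-\sum_iA_{ji}Z_{ji}\Big).\end{gathered}\tag{2}$$

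For each mode, define
$$K(t,n)=O(t)O(n)^\top,\qquad\chi(t,n)=1+K(t,n)_{TT},\qquad\psi(t,n)=u(t)^\top(I+K(t,n))u(n),$$
$$M(t,n)=\varrho(t)\varrho(n)\,a(t)a(n)^\top+\chi(t,n)\,u(t)u(n)^\top+\psi(t,n)\,e_Te_T^\top.$$
Note that $M(t,n)^\top=M(n,t)$. Summing the updates of $W$ gives
$$G(t)=\sum_{n<t}\xi_nM(t,n)O(n),\qquad s(t)=\sum_m\pi_m\sum_{n<t}\xi_n\chi_m(t,n)\big(I+K_m(t,n)\big)u(n).\tag{3}$$
Also $\varrho_+=1$, and
$$\varrho_-=\frac{\omega}{\omega^2+(N/d)e^{\zeta}},\qquad\zeta=\frac{f_-/\omega-f_+}{N}.\tag{4}$$
In the setting of Theorem 4.4, we therefore always have $0<\varrho\le2$ and $0<\xi\le2/T$.

## B END-TO-END FIRST TOKEN SINK

Here and in Appendices C.4–C.8, $T$ is sufficiently large. The constants $c,C$ and those in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute and may change between lines. The notation $\tilde O$ hides a fixed power of $\ln T$, and $o(1)$ refers to $T\to\infty$. Set
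$$\ell=\ln T,\quad\Lambda=\ell^{10},\quad\varepsilon=T^{-1/3},\quad\theta=T^{-1/20},\quad\gamma=T^{-1/30},\quad\delta=3\varepsilon/\theta.$$
Thus $\delta\Lambda^2=o(T^{-1/4})$ and $\delta/\theta=o(1)$.

Let $\mathcal A$ be the set of row-stochastic matrices with $|A-\bar A|\le\varepsilon\bar A$. Let $\mathcal Q$ be the convex cone of vectors $g$ satisfying
$$F_j(g)\ge\theta F_j(|g|)\quad\text{for all }j,\qquad F_k(g)\le\frac{3k}{j}F_j(g)+\mathbb 1_{k=T}\frac{g_1}{\theta}\quad\text{for all }j<k.$$
Define
$$\mathcal C=\operatorname{cone}\{A^\top g:A\in\mathcal A,\ g\in\mathcal Q\},\qquad\mathcal P=\operatorname{cone}\{Ay:A\in\mathcal A,\ y\in\mathcal C\}.$$
The vectors $e_1$, $e_1+e_k$ and $\mathbf 1$ lie in $\mathcal Q$, and $e_1=\bar A^\top e_1$ lies in $\mathcal C$.

**Lemma B.1 (Profiles).**

*(a) Every $x\in\mathcal P$ has a nonnegative nonincreasing vector $\bar x$, called its profile, with $|x-\bar x|\le\delta\bar x$ and*
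$$\bar x_j-\bar x_k\ge\frac{c\,\bar x_j}{\ell}-\frac{\bar x_1}{\theta T}\qquad(k\ge2j).\tag{5}$$
*If $x=Ay$ with $A\in\mathcal A$ and $y\in\mathcal C$, we may take $\bar x_T$ to be the mean of the entries of $y$.*

*(b) For $g\in\mathcal Q$ and $x\in\mathcal P$, we have $g\cdot x=(1+o(1))\,g\cdot\bar x\ge0$. Hence $y\cdot y'\ge0$ for $y,y'\in\mathcal C$.*

*(c) For $y\in\mathcal C$, we have $\|y\|_\infty\lesssim y_1/\theta$.*

We track the first token's feature $q=U^\top e_1$ and its value $\nu=q\cdot\beta=(O\beta)_1$. Put
$$V(t)=1+\max_m\nu_m(t),\qquad\tau(t)=\sum_{n<t}\xi_n,\qquad b_1(t)=\sum_{n<t}\xi_na_1(n).$$
Call a time *good* if the following hold at that time, in both modes:

- **(G1)** $A\in\mathcal A$, $\ b_1\le T^{-9/20}$, $\ \|q\|^2\le1+\varepsilon$ and $\nu\le2\Lambda$.
- **(G2)** $\|O_+\beta_+-O_-\beta_-\|_\infty\le1/10$ and $|\varrho_--1|\le4/T$.
- **(G3)** $s$ is within $T^{-1/40}$ of a nonincreasing vector in sup norm.

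Time $0$ is good.

**Lemma B.2 (Cone Invariance).** *Suppose all times before $t$ are good.*

*(a) For $n<t$, the matrix $U(n+1)-U(n)$ and its transpose preserve $\mathcal C$. Up to time $t$, the vectors $q$, $\beta$ and $U\beta$ lie in $\mathcal C$, as do their increments. In particular, $\nu$ and $V$ are nondecreasing.*

*(b) Let $n<t$, $-\gamma\le\lambda\le1/\gamma$ and $-1/4\le\mu\le1+a_1(n)/\gamma$. Then $g=a(n)+\lambda u(n)+\mu e_T$ lies in $\mathcal Q$, and $F_j(g)\ge F_j(a(n))/2$ for all $j$.*

*(c) For $n,n'<t$ and $x\in\mathcal P$,*
$$M(n,n')x=\varrho(n)\varrho(n')\,(a(n')\cdot x)\,\big(a(n)+\lambda u(n)+\mu e_T\big)\in\mathcal Q.$$
*Here, with $V=V(\max(n,n'))$,*
$$-CT^{-1/4}\le\lambda\le CV,\qquad-o(1)\le\mu\le\min\{CV^2,\ o(1)+\tilde O(a_1(n))\}.$$

*(d) For $n,n'\le t$ and $A,A'\in\mathcal A$, all entries of $A(U(n)U(n')^\top-I)A'^\top$ are $O(\|q(\max(n,n'))\|^2-1)$.*

Let $t_1,t_2,t_*$ be the first times at which $\nu_+$ reaches $1,2,\Lambda$, respectively, and let $\mathcal I=[t_1,t_2)$.

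**Lemma B.3 (Growth Phase).** *The time $t_*$ satisfies the bound in Theorem 4.4. All times up to and including $t_*$ are good, and $\tau(t_*)\lesssim\sqrt T\ell$. Moreover:*

- *$a_j(n)\asymp1/T$ for all $j$ and all $n\le t_2$;*
- *$\sum_{n\in\mathcal I}\xi_n\gtrsim\sqrt T/\ell^2$ and $\|\beta(t_2)\|^2\gtrsim\sqrt T/\ell^3$;*
- *every entry of $O(n)\beta(n)$ is at least $c/\ell$ for $t_1\le n\le t_*$.*

**Lemma B.4 (Sink Formation).** *At time $t_*$, we have $s_1-s_j\gtrsim\ell^3$ for all $j\ge2$. In either mode, let $h_j=H^\top e_j$ and $\hat y=(0,y)\in\mathbb R^{2T}$, where $y=\beta+\lambda q$ and $0\le\lambda\le1$. Then at time $t_*$,*
$$h_T^\top W\hat y\gtrsim\sqrt T\ell^{-9},\qquad|\hat y^\top W(h_1-h_j)|=\tilde O(\sqrt T),\qquad\hat y^\top W\hat y\gtrsim\sqrt T\ell^{-7}.$$

## C COMPLETE PROOF

### C.1 Proof of Lemmas A.1 and A.2

**Lemma A.1.** A frozen block changes the Gram matrix from $K'$ to $K'+\bar AK'\bar A^\top$, so $HH^\top=K$. Different sequences have orthogonal features and evolve independently.

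Suppose $HW_V^{(L)}$ has the stated form. The target probability is $p=e^f/(d-1+e^f)$, and the negative logit gradient is $g=\frac{d}{d-1}(1-p)(e_y-\mathbf 1/d)$. Hence $HW_V^{(L)}g=(1-p)v$. The sequence contributes $\frac{\eta_t}NH^\top ag^\top$ to the value update and $\frac{\eta_t}N(1-p)H^\top e_Tu^\top H$ to the query-key update. These expressions preserve the stated form and give the recursions and the scores of query $i$.

The bounds on $\chi$ follow from $1+1/T\le K_{TT}\le2^{L-1}$ and $d\ge T+1$. ∎

**Lemma A.2.** Identify the context coordinates with $\mathbb R^N\otimes\mathbb R^T$. Other feature coordinates are never activated. Let $\Pi_-=\mathbf 1\mathbf 1^\top/N$ and $\Pi_+=I-\Pi_-$, so that $\Pi_m$ has diagonal entries $\pi_m$. With $Y\in\mathbb R^{N\times d}$ the matrix of targets, put
$$E_+=\Pi_+Y,\qquad E_-=\omega^{-1}\Pi_-(Y-\mathbf 1\mathbf 1^\top/d).$$
Then $\Pi_mE_m=E_m$, $E_mE_m^\top=\Pi_m$ and $E_+E_-^\top=0$. We claim that on the context coordinates
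$$W_{QK}^{(1)}=I\otimes S,\quad W_V^{(1)}=\sum_m\Pi_m\otimes U_m,\quad W_{QK}^{(2)}=\sum_m\Pi_m\otimes W_m,\quad W_V^{(2)}=\sum_mE_m\otimes\begin{bmatrix}\alpha_m\\\beta_m\end{bmatrix}.$$
This holds initially. Given this form, the stacked features are $\mathbf H=\sum_m\Pi_m\otimes H_m$ and the logit matrix is $\sum_mf_mE_m$. This yields the stated scores and probabilities.

The residual matrix, namely $Y$ minus the predicted probabilities, is $R=\sum_mr_mE_m$, as one checks on its three types of entries. For each sequence, the negative gradient of its loss with respect to $s$ is then $r_+u$. The chain rule gives
$$-N\nabla_{W_V^{(2)}}\mathcal L=\mathbf H^\top(I\otimes a)R,\qquad-N\nabla_{W_{QK}^{(2)}}\mathcal L=r_+\mathbf H^\top(I\otimes e_Tu^\top)\mathbf H,$$
$$-N\nabla_{\mathbf H}\mathcal L=(I\otimes a)RW_V^{(2)\top}+r_+(I\otimes ue_T^\top)\mathbf HW_{QK}^{(2)}+r_+(I\otimes e_Tu^\top)\mathbf HW_{QK}^{(2)\top}.$$
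The part of the last expression belonging to the first block's output is $r_+\sum_m\Pi_m\otimes G_m$. Backpropagating it through $(I\otimes A)W_V^{(1)}$ gives $r_+\sum_m\Pi_m\otimes A^\top G_m$ for $W_V^{(1)}$, and $r_+Z$ for each sequence's attention matrix. The claimed form is thus preserved, with updates (2). ∎

### C.2 Proof of Lemma 4.3

Let $B=K-I$, and let $\mathbf 1_p$ be the indicator vector of $\{1,\dots,p\}$. We have
$$\bar A\bar A^\top=\sum_{p<T}\frac{\mathbf 1_p\mathbf 1_p^\top}{p(p+1)}+\frac{\mathbf 1_T\mathbf 1_T^\top}{T}.\tag{6}$$
Since $\bar A$ preserves nonnegative nonincreasing vectors, $B=\sum_{p,r}Q_{pr}\mathbf 1_p\mathbf 1_r^\top$ for a symmetric matrix $Q\ge0$. From $(e_1-e_2)^\top\bar A=\frac12(e_1-e_2)^\top$ we get
$$Q_{11}=(e_1-e_2)^\top B(e_1-e_2)=2\big((5/4)^{L-1}-1\big).$$
This equals $1/2$ for $L=2$ and exceeds $1$ for $L\ge3$.

For $k\ge2$, let $x^k=B(e_1-e_k)$. Its entries $x^k_i=\sum_{p<k,\,r\ge i}Q_{pr}$ are nonnegative and nonincreasing. We claim that whenever $0\le b_i\le b_1$ for all $i$, and $j,k\ge2$,
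$$\sum_{1<i<j}b_i(x_i^k-x_j^k)\le(x_1^k-x_j^k)\,(b\cdot x^j).\tag{7}$$

For $L\ge3$, split according to whether $p<j$ and use the symmetry of $Q$:
$$x_i^k-x_j^k\le\sum_{p}\sum_{i\le r<j}Q_{pr}\le\sum_{p<j,\ i\le r<j}Q_{pr}+\sum_{p<j,\ r\ge j}Q_{pr}=x_i^j.$$
Since $x_1^k-x_j^k\ge Q_{11}\ge1$, (7) follows.

For $L=2$, we have $x_i^k=(1/i-1/k)_+$. With $n=\min(j,k)$ and $1<i<j$,
$$\frac{x_i^k-x_j^k}{x_1^k-x_j^k}=\frac{(n-i)_+}{i(n-1)}\le\frac{j-i}{i(j-1)}\le x_i^j+\frac1j.$$
Now (7) follows from $\sum_{1<i<j}b_i/j\le b_1(1-1/j)=b_1x_1^j$.

We show by induction that every ratio $a_k/a_1$ is nonincreasing in time. Step $0$ leaves $s$ unchanged. Suppose the claim holds up to time $t\ge1$. The ratio $b_k(t)/b_1(t)$ is a weighted average of earlier ratios $a_k/a_1$, which proves the displayed inequalities of the lemma.

Since $v=Kb=b+Bb$ and $Bb$ is nonincreasing,
$$v_1-v_j\ge b\cdot x^j\ge b_1/2\quad(j\ge2),\qquad v_i-v_j\ge-b_1\quad(i<j).$$
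Using (1), then $a_ib_1\le a_1b_i$, and then (7),
$$u\cdot x^k\ge\sum_{j\ge2}a_1a_j\Big[(x_1^k-x_j^k)(b\cdot x^j)-\sum_{1<i<j}b_i(x_i^k-x_j^k)\Big]\ge0.$$
Also $u_k\le a_1(v_k-f)_+$ and $v_1-f\ge(1-a_1)b_1/2$. Therefore
$$\Delta(s_1-s_k)=\chi\xi_t(u_1-u_k+u\cdot x^k)\ge\xi_t(u_1-u_k)\ge\xi_ta_1\min\{v_1-f,\ v_1-v_k\}.\tag{8}$$
The right side is at least $\frac12\xi_ta_1(1-a_1)b_1$, which closes the induction. ∎

### C.3 Proof of Theorem 4.2

Let $\kappa=K_{11}=2^{L-1}$ and $\tau(t)=\sum_{n<t}\xi_n$. All entries of $K$ lie in $[0,\kappa]$. In this subsection, $o(1)$ refers to $t\to\infty$.

**Part 1.** Monotonicity for every query follows from Lemmas 4.3 and A.1. Suppose $\sum\eta_t=\infty$. If $\tau$ were bounded, then $f\le\kappa\tau$ would be bounded, so $\xi_t/\eta_t$ would be bounded below, a contradiction. Thus $\tau\to\infty$ and $b_1\ge\tau/T\to\infty$.

If $a_1$ had a limit below $1$, Lemma 4.3 would send every gap $s_1-s_k$ to infinity, again a contradiction. So $a_1\to1$, all gaps diverge, and $a_1^{(i)}\to1$ for every $i$. Consequently $b/\tau\to e_1$, $v/\tau\to Ke_1$ and $f/\tau\to\kappa$. In particular, $\mathcal L\to0$.

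**Part 2.** For constant $\eta$, we have $\xi_t=e^{-(\kappa+o(1))\tau}$. The increments of $e^{\kappa'\tau}$ thus tend to $0$ when $0<\kappa'<\kappa$, and to infinity when $\kappa'>\kappa$. Hence $\tau\sim(\ln t)/\kappa$. Also $\xi_t\tau\to0$.

Write $u=\sum_{j\ge2}(-u_j)(e_1-e_j)$. For $j,k\ge2$,
$$-u_j=(1+o(1))\,a_j\tau(K_{11}-K_{1j}),\qquad1\le K_{11}-K_{1j}\le\kappa,$$
$$(e_1-e_k)^\top K(e_1-e_j)=1+\mathbb 1_{j=k}+\sum_{p<k,\,r<j}Q_{pr}\in[1,2\kappa].$$
So every gap increment equals $\chi\xi_t\tau(1-a_1)$ times a factor in $[1-o(1),\,2\kappa^2+o(1)]$. These increments tend to zero. The odds $a_1/(1-a_1)$ therefore increase by $\chi\xi_t\tau$ times a factor in the same range. Since $\sum_{n<t}\xi_n\tau(n)\sim\tau(t)^2/2$,
$$\frac{\chi}{2\kappa^2}-o(1)\le\frac{a_1}{(1-a_1)\ln^2t}\le\chi+o(1).$$
The claim follows from $1\le\chi\le\kappa$.

**Part 3.** Attention is uniform at times $0$ and $1$, and $\xi_0=\frac13T\ln d$. Thus $f(1)=\xi_0\mathbf 1^\top K\mathbf 1/T^2\le3\xi_0/T=\ln d$, and so $\xi_1\ge\xi_0/2$. At time $1$, we have $u_1-u_k=(v_1-v_k)/T\ge\xi_0/(2T^2)$. By (8), every gap at time $2$ is at least $(\ln d)^2/36\ge2\ln d$. Hence $1-a_1(2)\le T/d^2\le1/d$, and monotonicity finishes the proof. ∎

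### C.4 Proof of Lemma B.1

**(a)** The assertions are preserved by nonnegative combinations, so let $x=AA'^\top g$ with $g\in\mathcal Q$. Put $\bar x=\bar A\bar A^\top g$. By (6),
$$\bar x_j=\sum_{i=j}^{T-1}\frac{F_i(g)}{i(i+1)}+\frac{F_T(g)}T.$$
This vector is nonnegative and nonincreasing, and $\bar x_T$ is the mean of $A'^\top g$. Moreover,
$$|x-\bar x|\le3\varepsilon\bar A\bar A^\top|g|\le\delta\bar x.$$
For $2j\le T$, let $\phi=\min_{j\le i<2j}F_i(g)/i$ and $D=\bar x_j-\bar x_{2j}$. Then $D\ge\phi/2$. The second condition defining $\mathcal Q$ gives $\bar x_{2j}\le3\phi(\ell+1)+g_1/(\theta T)$. As $g_1\le2\bar x_1$, we obtain $\bar x_j\le C\ell D+2\bar x_1/(\theta T)$, which implies (5).

**(b)** Abel summation gives $g\cdot\bar x\ge\theta|g|\cdot\bar x$. Hence $|g\cdot(x-\bar x)|\le(\delta/\theta)\,g\cdot\bar x$. For the last claim, use $(A^\top g)\cdot y'=g\cdot Ay'$.

**(c)** For $y=A^\top g$, we have $\|y\|_\infty\le2\sum_j|g_j|/j\le2\bar x_1/\theta$, while $y_1=(\bar Ay)_1\ge(1-\delta)\bar x_1$. Sum over generators. ∎

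### C.5 Proof of Lemma B.2

We use induction on $t$, the case $t=0$ being trivial. By the induction hypothesis, $U(n)$ and $U(n)^\top$ preserve $\mathcal C$ for $n<t$, and (d) holds at these times. With (G1), it follows that for $n,n'<t$ the matrix $K(n,n')$ maps $\mathcal Q$ into $\mathcal P$, and
$$|K(n,n')_{jk}|\lesssim\frac1{\max(j,k)}+\varepsilon,\qquad\chi(n,n')=1+O(\varepsilon).\tag{9}$$

Fix a time $n<t$. By (G3), $a=(1+O(T^{-1/40}))\bar a$ entrywise, for a nonincreasing probability vector $\bar a$. Thus $a_j\lesssim a_1$ and $a_1\gtrsim1/T$. For $x\in\mathcal P$, both $x_T$ and the mean of $x$ are $O(a\cdot x)$.

The vector $v$ is within $O(b_1)$ of $\sum_m\pi_m\varrho_mO_m\beta_m\in\mathcal P$. If $\bar v$ is the profile of that sum, then $\|v-\bar v\|_\infty\le T^{-1/4}$. Also $\|v\|_\infty\lesssim V$ and $|u|\lesssim Va$. Consequently, for $x\in\mathcal P$,
$$u\cdot x=\operatorname{Cov}_a(\bar v,\bar x)+O(T^{-1/4})\,a\cdot x\ \ge\ -CT^{-1/4}\,a\cdot x,\tag{10}$$
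where the inequality uses (1).

**(b)** Let $w_j$ be the $a$-weighted mean of $\bar v_1,\dots,\bar v_j$, which is nonincreasing in $j$. For the allowed values of $\lambda$,
$$F_j(a+\lambda u)=(1+o(1))\,F_j(a)\,\big(1+\max(\lambda,0)(w_j-w_T)\big).$$
The last factor is nonincreasing and at least $1$, and $F_j(a)/j$ is nonincreasing up to a factor $1+o(1)$. This proves the second condition of $\mathcal Q$ for $k<T$. Together with $F_T(g)=1+\mu\ge3/4$, it also gives $F_j(g)\ge F_j(a)/2$ for all $j$.

For $k=T$, use $F_T(g)\le2+a_1/\gamma$, $F_j(g)\ge(1-o(1))j/T$ and $g_1\ge a_1/2$. The first condition holds because $F_j(|g|)\lesssim(\Lambda/\gamma)F_j(a)$ and $\theta\Lambda/\gamma=o(1)$.

**(c)** Use primes for time $n'$, and assume $x\ne0$. The formula holds with
$$\lambda=\frac{\chi\,u'\cdot x}{\varrho\varrho'\,a'\cdot x},\qquad\mu=\frac{\psi\,x_T}{\varrho\varrho'\,a'\cdot x}.$$
The bounds on $\lambda$ follow from (10) and $|u'|\lesssim Va'$. By (9), $|\psi|\lesssim V^2\min\{1,\ell a_1+\varepsilon\}$, which gives the upper bound on $\mu$.

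It remains to show that $\psi=u^\top Ku'+u\cdot u'\ge-o(1)$. By (b), $u+\gamma a$ and $u'+\gamma a'$ lie in $\mathcal Q$. Lemma B.1(b) then gives $u^\top Ku'\ge-C\gamma\Lambda$.

For the second term, let $\bar u=\bar a\circ(\bar v-(\bar a\cdot\bar v)\mathbf 1)$, so that $\|u-\bar u\|_1\lesssim\Lambda T^{-1/40}$. The partial sums of $\bar u$ are nonnegative, and its positive part is nonincreasing and supported on an initial segment. The same holds for $\bar u'$. By symmetry, suppose the segment of $\bar u$ is contained in that of $\bar u'$. By Abel summation, $\bar u$ has nonnegative inner product with the positive part of $\bar u'$. Wherever $\bar u'$ is negative, $\bar u$ is nonpositive. Thus $\bar u\cdot\bar u'\ge0$, and $u\cdot u'\ge-o(1)$.

Membership in $\mathcal Q$ now follows from (b).

**(a)** By (2) and (3),
$$U(n+1)-U(n)=\xi_n\sum_{n'<n}\xi_{n'}A(n)^\top M(n,n')A(n')\,U(n').\tag{11}$$
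By (c), each matrix $A(n)^\top M(n,n')A(n')$ preserves $\mathcal C$, and so does its transpose. The statements about $q$, $\beta$ and $U\beta$ follow from this, (2) and $a(n)\in\mathcal Q$.

**(d)** Call the matrix $X$. By (a), both $X$ and $X^\top$ map $\mathcal Q$ into $\mathcal P$. The entries of any $x\in\mathcal P$ lie in $[0,2x_1]$. Applying this to $X(e_1+e_k)$, $Xe_1$ and $X^\top e_1$ gives $|X_{jk}|\lesssim X_{11}$. Finally, by (a) and Lemma B.1(b),
$$X_{11}=q(n)\cdot q(n')-1\le\|q(\max(n,n'))\|^2-1.\qquad∎$$

### C.6 Proof of Lemma B.3

Suppose all times before $t$ are good and $\nu_+(t-1)<\Lambda$. We show that $t$ is good. Since $\xi\le2/T$, we already have $b_1(t)\le2T^{-9/20}$.

For $n<t$, $x\in\mathcal P$ and $y\in\mathcal C$, equation (3), Lemma B.2(b,c) and Abel summation give
$$\tfrac14(a(n)\cdot x)(\beta(n)\cdot y)\le x^\top G(n)y\lesssim V(n)^2(a(n)\cdot x)(\beta(n)\cdot y).\tag{12}$$
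Take $x=A(n)e_1$, for which $a_1\le a\cdot x\lesssim\ell a_1$. This yields
$$\tfrac14\xi_na_1(n)\,\beta(n)\cdot y\le\big(q(n+1)-q(n)\big)\cdot y\lesssim V(n)^2\ell\,\xi_na_1(n)\,\beta(n)\cdot y.\tag{13}$$

**Step 1: elapsed time.** Let $y^0=\bar A^\top\mathbf 1/T\in\mathcal C$, so that $1/T\le\|y^0\|^2\le2/T$. For $y\in\mathcal C$, the number $y^0\cdot y$ is the mean of $\bar Ay$. Hence it is $O(a(n)\cdot A(n)y)$, and also $O(y_1)$.

Put $X_n=T\,y^0\cdot U(n)y^0$ and $Y_n=\sqrt T\,y^0\cdot\beta(n)$. By (2) and (12),
$$\Delta X_n\gtrsim\xi_nY_n/\sqrt T,\qquad\Delta Y_n\gtrsim\xi_nX_n/\sqrt T.$$
Thus $X_n+Y_n\ge e^{c\tau(n)/\sqrt T}$. At good times, $X_n\lesssim T\,q\cdot y^0\lesssim\sqrt T$ and $Y_n\lesssim\sqrt T\,e_1\cdot\beta\le\sqrt T\nu$. Applying these bounds at time $t-1$ gives $\tau(t)\lesssim\sqrt T\ell$.

**Step 2: the first block.** For $n<t$,
$$\|\beta(n+1)\|^2-\|\beta(n)\|^2=2\xi_n\varrho\,a\cdot O\beta+\xi_n^2\varrho^2\|O^\top a\|^2\lesssim\xi_nV(n).\tag{14}$$
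So $\|\beta(n+1)\|^2\lesssim V(n)\sqrt T\ell$. Write $\Delta\nu=\Delta q\cdot\beta(n+1)+q(n)\cdot\Delta\beta$. By (13) and Lemma B.2(d),
$$\nu(n+1)-\nu(n)\lesssim\xi_n\Big(V(n)^3\ell^2\sqrt T\,a_1(n)+\|q(n)\|^2-1\Big).\tag{15}$$
This is $o(1)$, so (G2) at time $t-1$ gives $\nu(t)\le2\Lambda$ in both modes. For $n\le t$, summing (13) with $y=q(n)$ gives
$$\|q(n)\|^2-1\le2q(n)\cdot(q(n)-e_1)\lesssim V(n)^3\ell\,b_1(n)=o(\varepsilon).\tag{16}$$

Next we bound $S$. For $n<t$, the transpose of row $j$ of $G(n)U(n)^\top$ is
$$\sum_{n'<n}\xi_{n'}U(n)O(n')^\top M(n',n)e_j.$$
The vector $M(n',n)e_j$ is a linear combination of $a(n')$, $a(n')+u(n')$ and $a(n')+e_T$, with coefficients $\tilde O(a_j(n)+\mathbb 1_{j=T})$. Each of these three vectors $g$ lies in $\mathcal Q$. Therefore $U(n)O(n')^\top g$ lies in $\mathcal C$, and its first entry is
$$g\cdot O(n')q(n)=\tilde O\big(a(n')\cdot O(n')q(n)\big).$$
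The $\xi_{n'}$-weighted sum of these first entries is $\tilde O(\nu(n))$. Lemma B.1(c) now gives $|Z_{jk}(n)|=\tilde O\big((a_j(n)+\mathbb 1_{j=T})/\theta\big)$.

Since $A_{Tk}\lesssim1/T\lesssim a_1$, equation (2) gives $|S_{jk}(t)|=\tilde O(b_1(t)/\theta)=\tilde O(T^{-2/5})$. Thus $A(t)\in\mathcal A$, and (9) extends to time $t$.

**Step 3: comparison of the modes.** By Lemma B.2(d), the entries of $K_+-K_-$ are $O(\varepsilon)$. Hence $\chi_+-\chi_-=O(\varepsilon)$ and $\psi_+-\psi_-=O(\varepsilon\Lambda^2)$.

Let $\varepsilon'=T^{-1/4}$. For $x\in\mathcal P$, the vector $((1+\varepsilon')M_\pm-M_\mp)x$ is a nonnegative multiple of $a+\lambda u+\mu e_T$. Here $\lambda$ and $\mu$ differ from their values in Lemma B.2(c) by a factor $1+o(1)$ and an additive $\tilde O(T^{-1/12})$. By Lemma B.2(b),
$$(1+\varepsilon')M_\pm(n,n')-M_\mp(n,n')\quad\text{maps }\mathcal P\text{ into }\mathcal Q\qquad(n,n'<t).\tag{17}$$

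For $z\ge0$, let $U^z$ solve (11) with $M$ replaced by $zM$ and $U^z(0)=I$, holding $\xi,\varrho,a,A,M$ at their actual values. Fix $j$ and define
$$\Phi(z)=e_j^\top A(t)U^z(t)\sum_{n<t}\xi_n\varrho(n)U^z(n)^\top A(n)^\top a(n).$$
Then $\Phi(1)=(O(t)\beta(t))_j$. Expanding the recursion writes $\Phi(z)$ as a positive combination of terms
$$z^k\varrho(n)\,e_j^\top B_0M_1B_1\cdots M_kB_k\,a(n),$$
with the same coefficients in both modes. Each $B_i$ has the form $AA'^\top$ and maps $\mathcal Q$ into $\mathcal P$. Each $M_i$ is one of the matrices $M(\cdot,\cdot)$ and maps $\mathcal P$ into $\mathcal Q$. So every term is nonnegative. Replacing the factors $M_i$ one at a time using (17) gives
$$\Phi_\mp(1)\le(1+\varepsilon')\,\Phi_\pm(1+\varepsilon').$$

To control the right side, we first bound $\Phi(e)$ crudely. We have $\|A^\top a\|^2\lesssim\ell a_1$, $\|A^\top e_T\|^2\lesssim a_1$ and $|u|\lesssim\Lambda a$. Hence
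$$\|A(n)^\top M(n,n')A(n')\|_{\rm op}=\tilde O\big(\sqrt{a_1(n)a_1(n')}\big).$$
With $w_n=\ell^C\xi_n\sqrt{a_1(n)}$, the quantity $\|U^e(n)\|_{\rm op}+\sum_{n'<n}w_{n'}\|U^e(n')\|_{\rm op}$ grows by a factor at most $1+w_n$ in step $n$. By Cauchy–Schwarz, $\sum_{n<t}w_n=\tilde O(\sqrt{\tau b_1})=\tilde O(T^{1/40})$. Therefore $\Phi(e)\le\exp(T^{1/20})$.

Since $\Phi$ has nonnegative coefficients, Hölder's inequality gives
$$\Phi(1+\varepsilon')\le\Phi(e^{\varepsilon'})\le\Phi(1)^{1-\varepsilon'}\Phi(e)^{\varepsilon'}\le(\Phi(1)+\varepsilon')\exp(T^{-1/5}).$$
As $\Phi_\pm(1)\lesssim\Lambda$, we conclude that $\|O_+\beta_+-O_-\beta_-\|_\infty=o(1)$ at time $t$. Since $\|\alpha\|_\infty\lesssim b_1$, it follows that $f_+-f_-=o(1)$ and $\zeta=o(1)$. Equation (4) and $N/d\le1/T$ now give (G2).

**Step 4: the scores.** Define
$$x^s(t)=\sum_m\pi_m\sum_{n<t}\xi_n\chi_m(t,n)K_m(t,n)\big(u(n)+\gamma a(n)\big)\in\mathcal P.$$
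Because $|u|\lesssim Va$, its first entry is $O(V(t)^2)$. By (3),
$$\|s(t)-x^s(t)\|_\infty\lesssim\Lambda b_1(t)+\gamma\Lambda=\tilde O(\gamma).\tag{18}$$
Replacing $x^s$ by its profile proves (G3). The same argument gives $\|s(n)\|_\infty\lesssim V(n)^2$ for every $n\le t$.

**Step 5: accumulated attention.** For $n\le\min(t,t_2)$, we have $V(n)\lesssim1$. Step 4 then gives $a_j(n)\asymp1/T$, and so $b_1(n)\lesssim\ell/\sqrt T$. If $t\le t_2$, this completes (G1).

Suppose $t>t_2$. By (15) and (16), $\Delta\nu\lesssim\xi_n\ell^2/\sqrt T$ for $n<t_2$. Since $\nu_+$ rises by $1-o(1)$ on $\mathcal I$, we obtain $\sum_{\mathcal I}\xi_n\gtrsim\sqrt T/\ell^2$.

Expanding as in Step 3 writes $U(t_1)\beta(t_1)$ as a nonnegative combination of vectors $A(n)^\top g$. Here $n<t_1$ and $g=a(n)+\lambda u(n)+\mu e_T$, with $|\lambda|,|\mu|\lesssim1$ and $F_T(g)\ge1/2$. Each such vector has first entry $O(\ell/T)$ and mean at least $1/(2T)$. The first entry of $U(t_1)\beta(t_1)$ is $\nu(t_1)\ge9/10$, so its mean is at least $c/\ell$.

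The mean of $U\beta$ is nondecreasing, because its increments lie in $\mathcal C$. By Lemma B.1(a), every entry of $O(n)\beta(n)$ is at least $c/\ell$ for $t_1\le n\le t$. Summing (14) over $\mathcal I$ gives $\|\beta(t_2)\|^2\gtrsim\sqrt T/\ell^3$. Finally, (13) with $y=\beta(t)$ gives
$$2\Lambda\ge\nu(t)\ge\tfrac14\big(b_1(t)-b_1(t_2)\big)\|\beta(t_2)\|^2.$$
Thus $b_1(t)=\tilde O(T^{-1/2})$, and $t$ is good.

**Step 6: the stopping time.** For $n<t_*$, the target logit exceeds each other logit by $f_+$ or $f_++\zeta$, both of which are at most $\Lambda+1$. Hence $r_+\ge1-p\gtrsim(1+e^\Lambda/d)^{-1}$. Since $\xi=\eta r_+/N$, Step 1 shows that $t_*$ is finite and satisfies the stated bound. ∎

### C.7 Proof of Lemma B.4

Let $\mathcal G=\{n:t_1\le n<t_*,\ a_1(n)\le1/2\}$, which contains $\mathcal I$. We first strengthen (10) to
$$u(n)\cdot x\ge c\ell^{-3}\,a(n)\cdot x-\frac{x_1}{\theta T}\qquad(n\in\mathcal G,\ x\in\mathcal P).\tag{19}$$

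Let $J$ be the least index with $F_J(a)\ge1/8$. The indices $k\ge2J$ carry mass at least $1/2$. For $J=1$, this is the condition $a_1\le1/2$. For $J\ge2$, near monotonicity bounds the mass below $2J$ by $(3+o(1))F_{J-1}(a)<1/2$.

All terms of (1) for $\operatorname{Cov}_a(\bar v,\bar x)$ are nonnegative. Keep those with $j\le J$ and $k\ge2J$. For these, Lemma B.3 and (5) give $\bar v_j-\bar v_k\gtrsim\ell^{-2}$. Apply (5) to $\bar x$, and use $\sum_{j\le J}a_j\bar x_j\ge\frac18a\cdot\bar x$. Together with (10), this proves (19).

From here on, quantities without a time argument are evaluated at $t_*$. Fix $y\in\mathcal C$, and put
$$x(n)=O(n)y\in\mathcal P,\qquad w_n=\xi_n\,a(n)\cdot x(n).$$
Then $\sum_{n<t_*}w_n\asymp\beta\cdot y$ and $x_1(n)\le q\cdot y$. Two kinds of times lie outside $\mathcal G$.

- Times with $a_1(n)>1/2$ contribute $O(b_1\,q\cdot y)$ to $\sum w_n$.
- If $n<t_1$ and $n'\in\mathcal I$, then $a(n)\asymp a(n')$ entrywise. Also $x(n)\lesssim x(n')$ by Lemma B.1, since $(U(n')-U(n))y\in\mathcal C$ and the profile of $Ay'$ constructed in C.4 does not depend on $A$. Lemma B.3 therefore gives $\sum_{n<t_1}w_n\lesssim\ell^3\sum_{\mathcal I}w_n$.

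Hence $\sum_{\mathcal G}w_n\ge c\ell^{-3}\beta\cdot y-Cb_1\,q\cdot y$. Use (19) on $\mathcal G$ and (10) elsewhere. Since $b_1+\tau/(\theta T)=\tilde O(T^{-9/20})$,
$$h_T^\top W\hat y=\sum_{n<t_*}\xi_n\chi(t_*,n)\,u(n)\cdot x(n)\ge c\ell^{-6}\beta\cdot y-T^{-2/5}\,q\cdot y.\tag{20}$$

Take $y=q$. Since $\nu\ge\Lambda-1$ in both modes,
$$s_1=\sum_m\pi_m(h_T^\top W\hat q)_m+O(\Lambda b_1)\gtrsim\ell^4.$$
Then (18) and (5) with $j=1$ give $s_1-s_k\gtrsim\ell^3$ for all $k\ge2$.

Now take $y=\beta+\lambda q$. Then $\beta\cdot y\gtrsim\sqrt T/\ell^3$ and $q\cdot y\lesssim\Lambda$, so (20) gives the first displayed estimate of the lemma. The second follows from
$$\hat y^\top W(h_1-h_j)=\sum_{n<t_*}\xi_nx_T(n)\,u(n)^\top\big(I+K(n,t_*)\big)(e_1-e_j)=O(\tau\Lambda^2).$$
For the third, write $\hat y^\top W\hat y=\sum_{n<t_*}\xi_nx_T(n)\,u(n)\cdot x(n)$. For $n\in\mathcal I$, all entries of $x(n)$ are at least $c/\ell$, because $y-\beta(n)\in\mathcal C$. By (19), these times contribute at least $c\sqrt T\ell^{-7}$. By (10), the others contribute at least $-CT^{-1/4}\Lambda^2\tau$, which is of smaller order. ∎

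### C.8 Proof of Theorem 4.4

At time $t_*$, all reduced parameters have norm at most $T^C$. For $U$, this follows from Lemma B.2(d) with $A=A'=\bar A$, since the entries of $\bar A^{-1}$ have absolute value at most $T$. For the others it follows from (2), (14) and the bound on $S$ in C.6. A subscript $*$ denotes a value at time $t_*$.

**A reference trajectory.** Starting at $t_*$, run (2) with $(a,u)$ replaced by $(e_1,0)$, keeping the actual numbers $\xi_n$ and $\varrho(n)$. Then $W$ and rows $2,\dots,T$ of $U$ are constant. So is $S$, because only row 1 of $Z$ is nonzero and that row has a single visible key. The remaining updates are
$$\Delta\alpha=\xi\varrho e_1,\qquad\Delta q=\xi\varrho\beta,\qquad\Delta\beta=\xi\varrho q.$$
For each mode, put
$$\sigma=\prod_{t_*\le n<t}(1+\xi_n\varrho(n)),\qquad\check\sigma=\prod_{t_*\le n<t}(1-\xi_n\varrho(n)),\qquad z=\frac{\sigma-\check\sigma}2.$$
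The reference solution is
$$q^\circ=\frac{\sigma+\check\sigma}2q_*+z\beta_*,\qquad\beta^\circ=\frac{\sigma+\check\sigma}2\beta_*+zq_*.$$
Expanding the products gives $(\sigma+\check\sigma)/2\ge1$, and $\check\sigma\le1$ gives $(\sigma+\check\sigma)/2-1\le z$. Thus $q^\circ=q_*+zy$ for a vector $y$ as in Lemma B.4.

Each $h_j$ therefore changes by $A_{j1}z\hat y$. The contribution of one mode to $s_1-s_j$ changes by $\pi_m$ times
$$z\Big[(1-A_{j1})h_T^\top W\hat y+A_{T1}\hat y^\top W(h_1-h_j)\Big]+z^2A_{T1}(1-A_{j1})\,\hat y^\top W\hat y,\tag{21}$$
where $A$, $W$ and $h$ are taken at $t_*$. For $j\ge2$, we have $1-A_{j1}\ge1/3$ and $A_{T1}\asymp1/T$. By Lemma B.4, the bracket is positive and (21) is at least $z^2/T$. Since $\sigma^2\le8z^2+2$, every reference gap is at least $c\ell^3+\sum_m\pi_m\sigma_m^2/(8T)$.

**The actual trajectory stays close.** Let $\epsilon_0=e^{-\ell^2}$. We claim that for all $t\ge t_*$,
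$$\|q-q^\circ\|+\|\beta-\beta^\circ\|\le\epsilon_0\sigma$$
in each mode, and that all other parameters are within $\epsilon_0$ of the reference.

Suppose this holds up to time $t$. Then all scores differ from their reference values by at most $T^C\epsilon_0\sum_m\pi_m\sigma_m^2$. Using $\pi_+\ge1/2$, we get
$$1-a_1\le\exp\Big(-c\ell^3-\frac{\sigma_+^2}{20T}\Big).\tag{22}$$
Since $\varrho_-\le2$, we have $\sigma_-\le\sigma_+^2$. Also $\|a-e_1\|_1=2(1-a_1)$ and $\|u\|_1\le4(1-a_1)\|v\|_\infty$. At the actual parameters, replacing $(a,u)$ by $(e_1,0)$ therefore changes each update by at most $\xi(T\sigma_+)^C(1-a_1)$.

The reference recursion multiplies $\|q-q^\circ\|+\|\beta-\beta^\circ\|$ by at most $1+\xi\varrho$, which is exactly the growth factor of $\sigma$. It does not amplify the other errors. So each error at time $t+1$, divided by $\sigma$ in the case of $(q,\beta)$, is at most
$$e^{-c\ell^3}\sum_{n=t_*}^t\xi_n(T\sigma_+(n))^Ce^{-\sigma_+(n)^2/(20T)}\le e^{-c\ell^3}T^{C'}\sum_{n=t_*}^t\frac{\xi_n}{\sigma_+(n)}\le2T^{C'}e^{-c\ell^3}\le\epsilon_0.$$
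The middle sum is at most $2$ because $\xi_n/\sigma_+(n)\le2/\sigma_+(n)-2/\sigma_+(n+1)$. This proves the claim by induction.

Part 2 now follows from (22). Part 1 follows from (G1) up to time $t_*$, and from $\|S(t)-S_*\|\le\epsilon_0$ afterward.

**The rate.** We have $q^\circ\cdot\beta^\circ\ge\sigma^2\nu_*/4$ and $\alpha\ge0$. With the claim and (22), this gives
$$\sigma_m^2\le f_m\le T^C\sigma_m^2\qquad(t\ge t_*).$$
In particular the correct target is the most likely token, so $p\ge1/d$. Lemma A.2 then gives $r_+\ge e^{-f_+}/d$ and $r_m\le de^{-\pi_mf_m}$. Since $\Delta\sigma_m=(\eta/N)r_m\sigma_m$,
$$\Delta\sigma_+\ge\frac{\eta}{Nd}e^{-T^C\sigma_+^2},\qquad\Delta\sigma_m\le\frac{\eta d}N\sigma_me^{-\pi_m\sigma_m^2}.$$
By monotonicity of $\sigma_+$, the first inequality gives $\sigma_+(t)\ge(t-t_*)\frac{\eta}{Nd}e^{-T^C\sigma_+(t)^2}$. The second shows that the increments of $\exp(\pi_m\sigma_m^2/2)$ are bounded uniformly in $t$. Hence, for large $t$,
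$$\sigma_+^2\ge T^{-C}\ln t,\qquad\sum_m\pi_m\sigma_m^2\le5\ln t.\tag{23}$$
Both logit margins are at least $f_+/2$, which tends to infinity, so $\mathcal L\to0$.

Finally, consider a query $i\ge2$ and a key $2\le j\le i$. The expansion (21) holds with $h_i$ and $A_{i1}$ in place of $h_T$ and $A_{T1}$. Its quadratic term is still at least $z^2/T$, while its linear term and the gap at $t_*$ are $O(T^C\sigma)$. Including the tracking error, the score gap between keys $1$ and $j$ lies between
$$\frac{\sigma_+^2}{40T}-T^C\qquad\text{and}\qquad T^C\sum_m\pi_m\sigma_m^2.$$
By (23), for large $t$ it lies between $T^{-C}\ln t$ and $T^C\ln t$. Enlarging $C$ proves part 3. ∎
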